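\documentclass[12pt]{amsart}

\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\def\bN{\mathbb{N}}
\def\bR{\mathbb{R}}
\def\bP{\mathbb{P}}
\def\bS{\mathbb{S}}
\def\bE{\mathbb{E}}
\def\dd{\mathrm{d}}
\def\e{\mathrm{e}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cO{\mathcal{O}}
\def\cT{\mathcal{T}}
\DeclareMathOperator{\prob}{Prob}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title[Exponential synchronization for tame RDSs]{Exponential synchronization for tame, minimal and proximal random dynamical systems}
\author{Claude}
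\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider i.i.d.\ compositions of continuous maps of a compact metric space. We prove that two orbits synchronize, with exponentially small probability of failure, whenever the semigroup generated by the maps is minimal, proximal and tame. Tameness means that every sequence in the semigroup has a pointwise convergent subsequence. No smoothness, invertibility or moment condition is needed. If, in addition, the preimages of balls form a class of finite VC dimension and the space has finite box dimension, then distances decay exponentially, both on average and on a random neighborhood of each point. Gaussian concentration then holds for separately Lipschitz observables and for unsmoothed correlation sums. We also characterize the expansive, minimal, strongly proximal actions of countable groups for which every generating random walk contracts locally.
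\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Orbits of a random dynamical system that are driven by the same noise often approach each other, even when none of the maps is a contraction. The speed of this synchronization governs the statistics of the system. In particular, Salcedo \cite{Sal25} derived concentration inequalities from the condition
\begin{equation}\label{eq:WCA}
\lambda_\nu\coloneqq\sup_{x,y}\sum_{n\ge0}\bE\left[d(X_n^x,X_n^y)\right]<\infty,
\end{equation}
called weak contraction on average, and applied them to circle diffeomorphisms and to projective maps. These two classes are geometrically very different. We ask what they have in common that makes synchronization fast.

Each class has its own theory. For projective maps it goes back to Furstenberg \cite{Fur63} and Le~Page \cite{LeP82}. On the circle, synchronization was discovered by Antonov \cite{Ant84}, see also \cite{KN04}, and Malicet \cite{Mal17} proved exponential local contraction for homeomorphisms without a common invariant measure. More recently, Gou\"ezel \cite{Gou22} obtained exponential bounds without moment conditions on Gromov hyperbolic spaces by his pivoting technique. It was adapted to products of matrices by P\'eneau \cite{Pen24} and to circle homeomorphisms by Choi \cite{Cho25}. These proofs use the linear structure, the cyclic order or the hyperbolic geometry. On general compact spaces, the results of Gelfert and Salcedo \cite{GS24} and of Barrientos and Malicet \cite{BM24} take local contraction, or negativity of Lyapunov exponents, as a hypothesis.

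We show that a compactness property can replace both the geometry and the contraction hypothesis. The property is \emph{tameness}, a notion of topological dynamics that originates in Rosenthal's $\ell^1$ theorem \cite{Ros74} and in the work of K\"ohler \cite{Koh95}; see also \cite{KL07,Gla18,GM19}. Circle homeomorphisms and projective maps are tame. So are monotone interval maps, homeomorphisms of dendrites and other regular curves, convergence groups, and automorphisms of finite-dimensional CAT(0) cube complexes. We prove that every tame, minimal and proximal system synchronizes exponentially in probability, whatever the law of the maps. A uniform version of tameness, finite Vapnik--Chervonenkis (VC) dimension, then gives \eqref{eq:WCA} on spaces of finite box dimension.

The proof uses no pivoting. At certain random times, the two orbits may both lie in one of finitely many fixed open sets, and the rest of the composition may fail to spread that set. If both things happen at the same time, even once, the orbits end up close. We count occurrences of the first event forward in time and of the second backward in time, and show that they are too frequent to avoid each other.

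Sections~\ref{sec:def} and~\ref{sec:main} contain the definitions and the main results. In Section~\ref{sec:sync} we state and prove a general synchronization estimate, from which Theorem~\ref{thm:A} follows. Section~\ref{sec:contr} deals with contraction on average and local contraction, and proves Theorems~\ref{thm:B} and~\ref{thm:C}. Applications are given in Section~\ref{sec:appl} and examples in Section~\ref{sec:ex}.

\subsection{Random dynamical systems}\label{sec:def}

Throughout, $(M,d)$ is a compact metric space and $C(M)$ is the space of continuous maps $M\to M$, with the uniform metric $\varrho$. Let $\nu$ be a Borel probability measure on $C(M)$, with topological support $\cG$, and let $(F_n)_{n\ge1}$ be i.i.d.\ with law $\nu$. The \emph{random dynamical system (RDS)} induced by $\nu$ is given by
\[
G_n\coloneqq F_n\circ\cdots\circ F_1,\qquad G_0\coloneqq\mathrm{id},\qquad X_n^x\coloneqq G_n(x).
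\]
We write $\cT_\nu$ for the semigroup generated by $\cG$ and the identity.

A semigroup $\cT\subset C(M)$ is
\begin{itemize}
\item \emph{minimal} if every orbit $\cT x$ is dense;
\item \emph{proximal} if $\inf_{g\in\cT}d(gx,gy)=0$ for all $x,y\in M$;
\item \emph{strongly proximal} if, for every $\mu\in\prob(M)$, the weak closure of $\{g_*\mu:g\in\cT\}$ contains a Dirac mass;
\item \emph{tame} if every sequence in $\cT$ has a subsequence that converges pointwise on $M$. The limit need not be continuous.
\end{itemize}
Tameness passes to subsemigroups, to uniform closures, and to restrictions to closed invariant sets.

A sequence $(h_i)$ of real functions is \emph{independent} if there are $a<b$ such that $\bigcap_{i\in I}\{h_i<a\}\cap\bigcap_{i\in I'}\{h_i>b\}\ne\emptyset$ for all disjoint finite sets $I,I'$. Rosenthal's theorem \cite{Ros74} states that a uniformly bounded sequence of real functions has a subsequence that is either pointwise convergent or independent. By a diagonal argument, $\cT$ is therefore tame as soon as $\{h\circ g:g\in\cT\}$ contains no independent sequence, for each $h$ in some countable family of continuous functions that separates points.

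\subsubsection{Notations}
The diameter of $A\subset M$ is $|A|_d$, and $B(z,t)$ is the open ball. We often write $gh$ for $g\circ h$. The space $\prob(M)$ carries the Kantorovich metric $\kappa$. The \emph{VC dimension} of a class $\cB$ of subsets of $M$ is the supremum of the cardinalities of the finite sets $E$ all of whose subsets have the form $E\cap B$ with $B\in\cB$. We say that $M$ has \emph{finite box dimension} if, for some $s>0$, it can be covered by $O(\eps^{-s})$ balls of radius $\eps$ as $\eps\to0$.

\subsection{Main Results}\label{sec:main}

The hypotheses of the first result concern only the support of $\nu$ and the topology of $M$.

\begin{theoremA}\label{thm:A}
Assume that $\cT_\nu$ is tame, minimal and proximal. Then for every $\eps>0$ there is $c>0$ such that
\[
\sup_{x,y\in M}\bP\left(d(X_n^x,X_n^y)>\eps\right)\le 2\,\e^{-cn}\qquad\text{for all }n\ge0.
\]
In particular, $d(X_n^x,X_n^y)\to0$ almost surely, for all $x,y\in M$.
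\end{theoremA}

Proximality is clearly necessary. Example~\ref{ex:sharp} shows that neither tameness nor minimality can be omitted, although Theorem~\ref{thm:general} weakens both.

The rate $c$ may depend on $\eps$, and no topological hypothesis can give \eqref{eq:WCA} for every compatible metric. For instance, take the two maps $x\mapsto 0x$ and $x\mapsto 1x$ of $\{0,1\}^{\bN}$, and let $d(x,y)=1/k$ when $x$ and $y$ first differ at place $k$. Then $\lambda_\nu=\infty$. To obtain rates in a given metric, we consider the class
\[
\cB_\nu\coloneqq\left\{g^{-1}(B(z,t)):\ g\in\cT_\nu,\ z\in M,\ t>0\right\}.
\]

\begin{theoremA}\label{thm:B}
Assume that $\cT_\nu$ is minimal and proximal, that $\cB_\nu$ has finite VC dimension, and that $M$ has finite box dimension. Then there are $C,c>0$ such that, for all $x,y\in M$:
\begin{enumerate}[\rm(1)]
\item $\bE\left[d(X_n^x,X_n^y)\right]\le C\e^{-cn}$ for all $n$, so that $\lambda_\nu<\infty$;
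\item almost surely, $x$ has a neighborhood $W$ with $|G_n(W)|_d\le\e^{-cn}$ for all $n$;
\item $\bE\left[D(X_1^x,X_1^y)\right]\le\e^{-c}D(x,y)$, for a metric $D\ge d$ that induces the topology of $M$;
\item $\bP\left(X_n^x\in B,\ X_n^y\notin B\right)\le2\,\e^{-cn}$ for all $n$ and every open ball $B$.
\end{enumerate}
\end{theoremA}

Item (2) is the local contraction property found by Malicet on the circle. For expansive group actions we can say exactly when the qualitative form of this property holds for all random walks. A semigroup is \emph{expansive} if there is $\eps_0>0$ such that any two distinct points are sent more than $\eps_0$ apart by one of its elements. Following \cite{Moo07}, it is \emph{multi-sensitive} if there is $\eps>0$ such that, for any finitely many nonempty open sets $O_1,\dots,O_N$, some element $g$ satisfies $|g(O_j)|_d>\eps$ for all $j$. Tame semigroups are not multi-sensitive (Lemma~\ref{lem:frag}).

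\begin{theoremA}\label{thm:C}
Let $\Gamma$ be a countable group of homeomorphisms of $M$ that is expansive, minimal and strongly proximal. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item $\Gamma$ is not multi-sensitive.
\item For every probability measure $\nu$ on $\Gamma$ whose atoms generate $\Gamma$ as a semigroup, and every $x\in M$, almost surely $x$ has a neighborhood $W$ with $|G_n(W)|_d\to0$.
\end{enumerate}
\end{theoremA}

\section{Synchronization estimates}\label{sec:sync}

We begin with two proximal systems that synchronize slowly.

\begin{example}\label{ex:sharp}
On $M=\{0,1\}^{\bN}$, choose each of the maps $x\mapsto0x$ and $x\mapsto1x$ with probability $1/4$, and the left shift with probability $1/2$. The semigroup is minimal and strongly proximal. For $x=000\ldots$ and $y=111\ldots$ we have $(X_n^x,X_n^y)=(w_nx,w_ny)$ for a random word $w_n$. The length of $w_n$ is a simple random walk on the nonnegative integers, held at $0$ when it tries to step down. Hence $(X_n^x,X_n^y)=(x,y)$ with probability of order $n^{-1/2}$, and Theorem~\ref{thm:A} fails without tameness.

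On the circle $\bR\cup\{\infty\}$, choose $x\mapsto x\pm1$ with equal probabilities. This semigroup is tame and proximal, but not minimal. The pair $(0,\infty)$ returns to itself at time $2n$ with probability of order $n^{-1/2}$.
\end{example}

The general estimate uses the following terms. An open set $O\subset M$ is \emph{accessible} if it meets every orbit of $\cT_\nu$. In a minimal system, every nonempty open set is accessible. A set $R\subset M\times M$ \emph{cuts} $A\subset M$ if $(A\times A)\cap R\neq\emptyset$. A finite family $\cO=(O_1,\dots,O_N)$ of open sets \emph{controls} $R$ if $R$ is open and
\begin{equation}\label{eq:control}
\text{for every $g\in\cT_\nu$ there is $j$ such that $R$ does not cut $g(O_j)$.}
\end{equation}
For example, $\cO$ controls $\{d>\eps\}$ if and only if $\min_j|g(O_j)|_d\le\eps$ for all $g\in\cT_\nu$.

If $\cO$ controls $R$ and $g\in\cT_\nu$, then $\cO$ also controls $(g\times g)^{-1}R$. Moreover, the condition on $g$ in \eqref{eq:control} is closed in $C(M)$, so it suffices to check it on a set whose closure contains $\cT_\nu$. We denote by $q_\cO(\eps)\le\infty$ the least number of sets controlled by $\cO$ needed to cover $\{d\ge\eps\}$.

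\begin{theorem}\label{thm:general}
Assume that $\cT_\nu$ is strongly proximal, and let $\cO$ be a finite family of accessible open sets. There is $c>0$, depending only on $\nu$ and $\cO$, with the following properties.
\begin{enumerate}[\rm(i)]
\item For every $R$ controlled by $\cO$, all $x,y\in M$ and all $n\ge0$,
\[
\bP\left((X_n^x,X_n^y)\in R\right)\le2\,\e^{-cn}.
\]
\item Suppose that $q_\cO(\eps)<\infty$ for every $\eps>0$. Then each $x\in M$ has a random open neighborhood $W$, defined on an extension of the probability space, such that for all $\eps>0$ and $n\ge0$,
\[
\bP\left(|G_n(W)|_d>\eps\right)\le2\,q_\cO(\eps)\,\e^{-cn}.
\]
\end{enumerate}
\end{theorem}

\subsection{Auxiliary results}

The first two lemmas are known in substance in the theory of tame systems; see \cite{Ros74,Gla18}. We prove them because we need them for semigroups of possibly noninvertible maps.

\begin{lemma}\label{lem:frag}
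Let $\cT$ be tame, let $K\subset M$ be closed and nonempty, and let $\eps>0$. There are nonempty relatively open sets $O_1,\dots,O_N\subset K$ such that $\min_j|g(O_j)|_d\le\eps$ for every $g\in\cT$.
\end{lemma}

\begin{proof}
Suppose not. We construct maps $g_k\in\cT$ and nonempty relatively open sets $U_w\subset K$, indexed by finite binary words, starting from $U_\emptyset=K$. Given the sets $U_w$ for the words of length $k-1$, choose $g_k$ with $|g_k(U_w)|_d>\eps$ for all of them. By continuity we can then choose $U_{w0}$ and $U_{w1}$, with closures in $U_w$, so that $g_k(U_{w0})$ and $g_k(U_{w1})$ have diameters less than $\eps/3$ and are more than $\eps$ apart.

Let $k_1<k_2<\cdots$ be any sequence. If $w$ has length $k_{i+1}-1$, then $|g_{k_i}(U_w)|_d<\eps/3$. Hence $g_{k_i}(U_w)$ is at distance at least $\eps/3$ from one of the sets $g_{k_{i+1}}(U_{w0})$ and $g_{k_{i+1}}(U_{w1})$. Build an infinite word by making this choice at each place $k_{i+1}$. By compactness, there is a point $x$ that lies in $U_w$ for all its prefixes $w$. Then $d(g_{k_i}x,g_{k_{i+1}}x)\ge\eps/3$ for all $i$. So $(g_k)$ has no pointwise convergent subsequence, a contradiction.
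\end{proof}

\begin{lemma}\label{lem:strong}
A tame and proximal semigroup $\cT$ is strongly proximal.
\end{lemma}

\begin{proof}
We first show by induction that $\inf_{g\in\cT}|g(A)|_d=0$ for every finite set $A$. Let $y\in A$. By the induction hypothesis and compactness, there are $g_k\in\cT$ and $z,z'\in M$ with $g_k\to z$ on $A\setminus\{y\}$ and $g_ky\to z'$. Then $|hg_k(A)|_d\to d(hz,hz')$ for each $h\in\cT$, and this limit can be made arbitrarily small.

Thus there is a net $(g_\iota)$ in $\cT$ with $d(g_\iota x,g_\iota y)\to0$ for all $x,y$. Fix $\mu\in\prob(M)$, and give the Borel maps $M\to M$ the pseudometric $\int d(px,p'x)\,\dd\mu(x)$. By tameness and dominated convergence, $\cT$ is relatively compact for it. Passing to a subnet, we may assume that $g_\iota$ converges to a Borel map $p$ in this pseudometric, and to a constant $z$ pointwise.

It remains to show that $p=z$ $\mu$-almost everywhere, since then $(g_\iota)_*\mu\to\delta_z$. Otherwise there are $\eps>0$ and a compact set of positive measure on which $d(px,z)>3\eps$. Let $K$ be the support of the restriction of $\mu$ to this set. Take $O_1,\dots,O_N\subset K$ from Lemma~\ref{lem:frag}, and points $x_j\in O_j$. Each $O_j$ has positive measure. So, far enough along the net, each $O_j$ contains a point $y_j$ with $d(g_\iota y_j,py_j)<\eps$, while $d(g_\iota x_j,z)<\eps$. Then $|g_\iota(O_j)|_d>\eps$ for all $j$, a contradiction.
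\end{proof}

The next lemma finds, inside the law of a block of maps, a random map that sends any given point into a randomly chosen $O_j$ with high probability. It replaces the Schottky sets of the pivoting technique, and splitting off such a component of the law is an idea we take from \cite{Gou22}. Here the component comes from convex duality, and no individual map has to contract anything.

\begin{lemma}\label{lem:block}
Let $\cT_\nu$ be strongly proximal, let $O_1,\dots,O_N$ be accessible open sets, and let $\delta>0$. There are $L\ge1$, $\alpha\in(0,1)$, compact sets $K_j\subset O_j$, and random variables $J\in\{0,\dots,N\}$ and $\tau\in\{0,\dots,L\}$, defined jointly with $(F_1,\dots,F_L)$, such that the maps
\[
S\coloneqq F_\tau\circ\cdots\circ F_1,\qquad T\coloneqq F_L\circ\cdots\circ F_{\tau+1}
\]
have the following properties.
\begin{enumerate}[\rm(a)]
\item For $1\le j\le N$ we have $\bP(J=j)=\alpha/N$, and the law $\pi$ of $T$ given $J=j$ does not depend on $j$.
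\item For every $x\in M$, $\ \bP\left(J\ge1,\ S(x)\notin K_J\right)\le\alpha\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cH$ be the set of functions $\frac1N\sum_{j=1}^N\psi_j\circ g_j$, where $\psi_j\colon M\to[0,1]$ is continuous with support in $O_j$, and $g_1,\dots,g_N$ are compositions of \emph{the same} positive number of elements of $\cG$.

\medskip
\noindent\textbf{Step 1: $\sup_{h\in\cH}\int h\,\dd\mu=1$ for every $\mu\in\prob(M)$.}
Fix $f\in\cG$ and put $\bar\mu=\sum_{i\ge0}2^{-i-1}(f^i)_*\mu$. There are $v_k\in\cT_\nu$ and $z\in M$ with $(v_k)_*\bar\mu\to\delta_z$. It follows that $(v_kf^i)_*\mu\to\delta_z$ for every $i$. By accessibility, there is a composition $w_j$ of some number $m_j$ of elements of $\cG$ with $w_jz\in O_j$. Choose $\psi_j$ with $\psi_j(w_jz)=1$, and choose $m>\max_jm_j$. For each $k$, the $N$ compositions $g_j=w_jv_kf^{m-m_j}$ have the same length, and $\int\psi_j\circ g_j\,\dd\mu\to1$ as $k\to\infty$.

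\medskip
\noindent\textbf{Step 2: Duality.}
We claim that the convex hull of $\cH$ meets the open convex set $\mathcal U=\{u\in C(M,\bR):\min u>1-\delta/2\}$. If not, the Hahn--Banach theorem gives a nonzero signed measure $\mu$ with $\mu(h)\le\mu(u)$ for all $h\in\cH$ and $u\in\mathcal U$. Since $\mathcal U$ is stable under adding nonnegative functions, $\mu$ is positive, and we may normalize it. Then $\mu(h)\le1-\delta/2$ on $\cH$, contrary to Step~1.

So there are finitely many weights $p_i>0$ with sum $1$, lengths $\ell_i$, compositions $g_{ij}$ of length $\ell_i$, and functions $\psi_{ij}$ supported in $O_j$, such that
\begin{equation}\label{eq:dual}
\sum_{i,j}\frac{p_i}{N}\,\psi_{ij}(g_{ij}x)>1-\frac\delta2\qquad\text{for all }x\in M.
\end{equation}
Put $K_j=\bigcup_i\supp\psi_{ij}$ and $L=\max_i\ell_i$.

\medskip
\noindent\textbf{Step 3: Splitting the law of a block.}
Let $V_{ij}\subset\cG^{\ell_i}$ be the set of words whose composition $s$ satisfies $\|\psi_{ij}\circ s-\psi_{ij}\circ g_{ij}\|_\infty<\delta/2$. It is nonempty and relatively open, so it has positive measure. Choose $0<\alpha<\min_{i,j}\nu^{\otimes\ell_i}(V_{ij})$, and let $\sigma_{ij}$ be $\nu^{\otimes L}$ conditioned on $V_{ij}\times\cG^{L-\ell_i}$. Then $\alpha\sigma_{ij}\le\nu^{\otimes L}$, so
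\[
\nu^{\otimes L}=\alpha\sum_{i,j}\frac{p_i}{N}\,\sigma_{ij}+(1-\alpha)\,\sigma_0
\]
for some probability measure $\sigma_0$. With probability $\alpha p_i/N$, set $J=j$ and $\tau=\ell_i$, and draw $(F_1,\dots,F_L)$ from $\sigma_{ij}$. With probability $1-\alpha$, set $J=\tau=0$ and draw the block from $\sigma_0$.

Given $J=j\ge1$, the law of $T$ is the mixture of the laws of the maps $G_{L-\ell_i}$ with weights $p_i$. This proves (a). By the definition of $V_{ij}$ and \eqref{eq:dual},
\[
\bP\left(J\ge1,\ S(x)\in K_J\right)\ge\alpha\sum_{i,j}\frac{p_i}{N}\left(\psi_{ij}(g_{ij}x)-\frac\delta2\right)\ge\alpha(1-\delta),
\]
which proves (b).
\end{proof}

\subsection{Proofs of the main synchronization results}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $\cO=(O_1,\dots,O_N)$ and apply Lemma~\ref{lem:block} with $\delta=1/(8N)$. Divide $(F_n)$ into consecutive blocks of length $L$, and realize these as independent copies of the block in the lemma, each with its own variables $(S_k,T_k,J_k)$, $k\ge1$. These variables are regarded as part of the block. Put
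\[
H_k\coloneqq S_k\circ G_{(k-1)L},\qquad\text{so that}\qquad G_{kL}=T_k\circ H_k.
\]

\medskip
\noindent\textbf{Step 1: The forward count.}
Fix $x,y\in M$ and define
\[
a_k\coloneqq\one\left\{J_k\ge1\ \text{ and }\ \{H_kx,H_ky\}\not\subset K_{J_k}\right\}.
\]
This variable depends only on the blocks $1,\dots,k$. By Lemma~\ref{lem:block}(b), its conditional expectation given the blocks $1,\dots,k-1$ is at most $2\alpha\delta=\alpha/(4N)$. Integrating out the blocks from the last to the first, we get
\begin{equation}\label{eq:forward}
\bE\left[2^{a_1+\dots+a_m}\right]\le\left(1+\frac{\alpha}{4N}\right)^m.
\end{equation}
Let $W_m$ be the intersection of the sets $H_k^{-1}(O_{J_k})$ over those $k\le m$ with $J_k\ge1$ and $a_k=0$; an empty intersection is $M$. The sets $W_m$ are open, decrease with $m$, and contain $x$ and $y$.

\medskip
\noindent\textbf{Step 2: The backward count.}
Fix $m$ and a set $R$ controlled by $\cO$. For $k\le m$, let $D_k\coloneqq F_{mL}\circ\cdots\circ F_{kL+1}$, so that $G_{mL}=D_kT_kH_k$. Define
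\[
b_k\coloneqq\one\left\{J_k\ge1\ \text{ and $R$ does not cut }D_kT_k(O_{J_k})\right\}.
\]
Events of this kind are measurable: all the sets are open, so cutting can be tested on a countable dense subset of $M$. The variable $b_k$ depends only on the blocks $k,\dots,m$. By Lemma~\ref{lem:block}(a) and \eqref{eq:control}, its conditional expectation given the blocks $k+1,\dots,m$ is
\[
\frac{\alpha}{N}\int\#\left\{j:\ R\text{ does not cut }D_kg(O_j)\right\}\dd\pi(g)\ \ge\ \frac{\alpha}{N}.
\]
Integrating out the blocks from the first to the last, we get
\begin{equation}\label{eq:backward}
\bE\left[2^{-b_1-\dots-b_m}\right]\le\left(1-\frac{\alpha}{2N}\right)^m.
\end{equation}

\medskip
\noindent\textbf{Step 3: Comparing the counts.}
Suppose that $a_k=0$ and $b_k=1$ for some $k\le m$. Then $J_k\ge1$ and $H_k(W_m)\subset O_{J_k}$. Hence $G_{mL}(W_m)$ is contained in $D_kT_k(O_{J_k})$, which $R$ does not cut. So on the event that $R$ cuts $G_{mL}(W_m)$, we have $b_k\le a_k$ for all $k\le m$. By the Cauchy--Schwarz inequality, \eqref{eq:forward} and \eqref{eq:backward},
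\begin{align}
\bP\left(R\text{ cuts }G_{mL}(W_m)\right)
&\le\bE\left[2^{\frac12\sum_{k\le m}(a_k-b_k)}\right]\nonumber\\
&\le\left(1+\frac{\alpha}{4N}\right)^{m/2}\left(1-\frac{\alpha}{2N}\right)^{m/2}
\le\e^{-\alpha m/(8N)}.\label{eq:key}
\end{align}
This holds for every controlled $R$, and so also for $(g\times g)^{-1}R$ with $g\in\cT_\nu$. Given $n$, take $m=\lfloor n/L\rfloor$ and condition on $g=F_n\circ\cdots\circ F_{mL+1}$, which is independent of the first $m$ blocks. With $c\coloneqq\alpha/(8NL)$ we obtain
\begin{equation}\label{eq:key-n}
\bP\left(R\text{ cuts }G_n(W_{\lfloor n/L\rfloor})\right)\le2\,\e^{-cn}.
\end{equation}
Since $x,y\in W_{\lfloor n/L\rfloor}$, this proves (i).

\medskip
\noindent\textbf{Step 4: The neighborhoods stabilize.}
Assume that $q_\cO$ is finite, and take $y=x$. Choose $r>0$ such that $O_j$ contains the open $r$-neighborhood of $K_j$ for each $j$. If $W_{m+1}\ne W_m$, then $j=J_{m+1}\ge1$, and the set $H_{m+1}(W_m)=S_{m+1}G_{mL}(W_m)$ contains both the point $H_{m+1}x\in K_j$ and a point outside $O_j$. It is therefore cut by one of the $q_\cO(r)$ controlled sets in a fixed cover of $\{d\ge r\}$. Conditioning on $S_{m+1}$ and using \eqref{eq:key} gives
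\[
\bP(W_{m+1}\ne W_m)\le q_\cO(r)\,\e^{-\alpha m/(8N)}.
\]
By the Borel--Cantelli lemma, the sequence $(W_m)$ is almost surely eventually constant. Hence $W\coloneqq\bigcap_mW_m$ is almost surely an open neighborhood of $x$. To obtain (ii), sum \eqref{eq:key-n} over a cover of $\{d\ge\eps\}$ by $q_\cO(\eps)$ controlled sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
By Lemma~\ref{lem:strong}, $\cT_\nu$ is strongly proximal. Lemma~\ref{lem:frag} with $K=M$ gives a finite family of nonempty open sets that controls $\{d>\eps\}$. These sets are accessible by minimality, so Theorem~\ref{thm:general}(i) applies. The almost sure statement follows from the Borel--Cantelli lemma.
\end{proof}

\section{Contraction on average and local contraction}\label{sec:contr}

\subsection{From synchronization to contraction}

On totally disconnected spaces, tameness is enough to obtain \eqref{eq:WCA} for a suitable metric.

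\begin{corollary}\label{cor:cantor}
Assume the hypotheses of Theorem~\ref{thm:A}, and that $M$ is totally disconnected. Then some compatible metric $d_*$ satisfies
\[
\sum_{n\ge0}\sup_{x,y}\bE\left[d_*(X_n^x,X_n^y)\right]<\infty.
\]
\end{corollary}

\begin{proof}
Let $(A_i)_{i\ge1}$ be clopen sets that separate points, and put $d_i(x,y)=|\one_{A_i}(x)-\one_{A_i}(y)|$. Since $d_i$ vanishes near the diagonal, Theorem~\ref{thm:A} shows that $s_i\coloneqq\sum_n\sup_{x,y}\bE[d_i(X_n^x,X_n^y)]$ is finite. Take $d_*=\sum_i2^{-i}(1+s_i)^{-1}d_i$.
\end{proof}

To keep the original metric, we need a single family $\cO$ that works at all scales.

\begin{proposition}\label{prop:poly}
In the setting of Theorem~\ref{thm:general}, suppose that there are $A,s>0$ with $q_\cO(\eps)\le A\eps^{-s}$ for all $\eps\in(0,1]$. Then items {\rm(1)--(3)} of Theorem~\ref{thm:B} hold.
\end{proposition}

\begin{proof}
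Let $c$ be given by Theorem~\ref{thm:general}, and put $c'=c/(1+s)$ and $\eps_n=\e^{-c'n}$. Then $q_\cO(\eps_n)\e^{-cn}\le A\eps_n$. Part (i) of the theorem gives
\[
\bE\left[d(X_n^x,X_n^y)\right]\le(1+2A|M|_d)\,\e^{-c'n}.
\]
Part (ii) and the Borel--Cantelli lemma show that, almost surely, $|G_n(W)|_d\le\eps_n$ for all large $n$. Shrinking $W$ takes care of the finitely many other values of $n$.

For (3) we use a change of metric in the spirit of \cite{GS23}. Let $r=\e^{-c'/2}$ and
\[
D(x,y)\coloneqq\sum_{n\ge0}r^{-n}\,\bE\left[d(X_n^x,X_n^y)\right].
\]
The series converges uniformly, so $D$ is a continuous metric with $D\ge d$. By the Markov property, $\bE[D(X_1^x,X_1^y)]=r\,(D-d)(x,y)\le rD(x,y)$. All three items therefore hold with the constant $c'/2$.
\end{proof}

\subsection{Finite VC dimension}

For $z\in M$ and $t>0$, consider the open set
\[
R_{z,t}\coloneqq\{(x,y):\ d(x,z)<t<d(y,z)\}.
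\]

\begin{lemma}\label{lem:VC}
If $\cB_\nu$ has finite VC dimension, then $\cT_\nu$ is tame, and there is a finite family of nonempty open sets that controls every $R_{z,t}$.
\end{lemma}

\begin{proof}
Consider the functions $h=d(g(\cdot),z)-t$ with $g\in\cT_\nu$, $z\in M$ and $t>0$. Call a list $h_1,\dots,h_k$ of such functions \emph{free} if all the $2^k$ open sets $\bigcap_i\{\pm h_i>0\}$, one for each choice of signs, are nonempty.

Let $v$ be the VC dimension. A free list has fewer than $2^{v+1}$ members. Otherwise, index $2^{v+1}$ of its members by the subsets $I\subset\{0,\dots,v\}$. For each $l\in\{0,\dots,v\}$, choose $x_l$ such that $h_I(x_l)<0$ exactly when $l\in I$. The sets $\{h_I<0\}\in\cB_\nu$ then pick out every subset of the $v+1$ distinct points $x_0,\dots,x_v$, which is impossible.

In particular, $\{d(g(\cdot),z):g\in\cT_\nu\}$ contains no independent sequence, for any $z$. Letting $z$ range over a countable dense set, we deduce from Rosenthal's theorem that $\cT_\nu$ is tame.

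Now take a free list of maximal length $k\ge0$, and let $O_1,\dots,O_{2^k}$ be the corresponding open sets. If $R_{z,t}$ cut every $g(O_j)$ for some $g\in\cT_\nu$, then $d(g(\cdot),z)-t$ would take both signs on each $O_j$, and the list could be extended.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
By Lemmas~\ref{lem:VC} and~\ref{lem:strong} and minimality, Theorem~\ref{thm:general} applies to a family $\cO$ that controls every $R_{z,t}$. If $d(x,y)\ge\eps$ and $d(x,z)<\eps/4$, then $(x,y)\in R_{z,\eps/2}$. Hence $q_\cO(\eps)$ is at most the number of balls of radius $\eps/4$ needed to cover $M$, and Proposition~\ref{prop:poly} gives (1)--(3).

Let $B=B(z,t)$, and let $t_i$ increase strictly to $t$. Every pair in $B\times(M\setminus B)$ lies in $R_{z,t_i}$ for all large $i$. So (4) follows from Theorem~\ref{thm:general}(i) and Fatou's lemma.
\end{proof}

\subsection{Local contraction for every random walk}

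\begin{proof}[Proof of Theorem~\ref{thm:C}]
Assume (a), and let $\nu$ be as in (b). Then $\cT_\nu$ contains $\Gamma$ and lies in the uniform closure of $\Gamma$. Let $\eps_0$ be an expansivity constant. By (a), some finite family $\cO$ of nonempty open sets controls $R=\{d>\eps_0\}$. It then controls the open sets $(g\times g)^{-1}R$, $g\in\Gamma$, which cover the complement of the diagonal. By compactness, $q_\cO(\eps)<\infty$ for all $\eps>0$. Theorem~\ref{thm:general}(ii) and the Borel--Cantelli lemma give (b).

Conversely, let $\Gamma$ be multi-sensitive with constant $\eps$. We use the records of a heavy-tailed sequence, a device familiar from \cite{FHTV19}. Enumerate $\Gamma=\{h_1,h_2,\dots\}$ and a basis $U_1,U_2,\dots$ of nonempty open sets. Choose $g_k\in\Gamma$ inductively so that
\[
|g_kw(U_i)|_d>\eps
\]
for all $i\le k$ and all products $w$ of at most $k$ factors from $\{g_l,h_l:l<k\}$. This involves only finitely many open sets $w(U_i)$, so it is possible.

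Let $(\xi_n)$ be i.i.d.\ positive integers with $\bP(\xi_n\ge k)=k^{-1/2}$. Let $F_n$ be $g_{\xi_n}$ or $h_{\xi_n}$ according to an independent fair coin. The law of $F_n$ charges every element of $\Gamma$. By the second Borel--Cantelli lemma, almost surely $\xi_m>m$ for infinitely many $m$. For such an $m$, the first time $n\le m$ at which $\max(\xi_1,\dots,\xi_m)$ is attained satisfies
\[
\xi_n>\max(n,\xi_1,\dots,\xi_{n-1}).
\]
The maxima are unbounded, so there are infinitely many such $n$, and almost surely $F_n=g_{\xi_n}$ at infinitely many of them. At these times $|G_n(U_i)|_d>\eps$ for all $i\le n$. Thus, almost surely, no nonempty open set is contracted, and (b) fails.
\end{proof}

\section{Applications of the synchronization estimates}\label{sec:appl}

\subsection{Backward iterations}

Let $\widehat G_n\coloneqq F_1\circ\cdots\circ F_n$.

\begin{corollary}\label{cor:back}
Under the hypotheses of Theorem~\ref{thm:A}, there is a random point $Z\in M$ such that, with $c=c(\eps)$ as in that theorem,
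\[
\sup_{x\in M}\bP\left(d(\widehat G_nx,Z)>\eps\right)\le2\,\e^{-cn}.
\]
The law of $Z$ is the unique $\nu$-stationary measure.
\end{corollary}

\begin{proof}
For $m\ge n$ we have $\widehat G_my=\widehat G_ny'$, where $y'$ is independent of $\widehat G_n$. Since $\widehat G_n$ has the law of $G_n$,
\[
\bP\left(d(\widehat G_nx,\widehat G_my)>\eps\right)\le2\,\e^{-cn}.
\]
So $\widehat G_my$ converges in probability to a limit $Z$ that does not depend on $y$. Letting $m\to\infty$ gives the bound. The law of $X_n^x$ converges weakly to that of $Z$ for every $x$, which gives the last statement.
\end{proof}

\subsection{Systems that are not minimal or proximal}

For an arbitrary tame system, synchronization takes place among measures instead of points.

\begin{theorem}\label{thm:dich}
If $\cT_\nu$ is tame, then at least one of the following holds.
\begin{enumerate}[\rm(a)]
\item Some probability measure on $M$ is invariant under every map in $\cG$.
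\item There is a compact minimal invariant set $\Lambda\subset\prob(M)$, with more than one point, such that for every $\eps>0$ there is $c>0$ with
\[
\sup_{\mu,\mu'\in\Lambda}\bP\left(\kappa\big((G_n)_*\mu,(G_n)_*\mu'\big)>\eps\right)\le2\,\e^{-cn}\qquad\text{for all }n\ge0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the classical construction of a boundary; see \cite{Gla76}. By Zorn's lemma, there is a set $Q\subset\prob(M)$ that is minimal among nonempty compact convex invariant sets. Every orbit in $Q$ has closed convex hull $Q$. By Milman's theorem, its closure contains the extreme points of $Q$. Given $\mu,\mu'\in Q$, choose $g_k\in\cT_\nu$ such that $(g_k)_*\frac{\mu+\mu'}2$ tends to an extreme point. Then $(g_k)_*\mu$ and $(g_k)_*\mu'$ both tend to that point, so the action on $Q$ is proximal.

Let $\Lambda\subset Q$ be a minimal closed invariant set. If it is a single point, then (a) holds. Otherwise, note that pointwise convergence $g_k\to p$ on $M$ implies $(g_k)_*\mu\to p_*\mu$ for every $\mu$. So $\cT_\nu$ acts tamely on $\Lambda$, and the uniform closure of its image in $C(\Lambda)$ is tame too. Theorem~\ref{thm:A}, applied to the image of $\nu$ in $C(\Lambda)$, gives (b).
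\end{proof}

\subsection{Concentration inequalities}

We use the Azuma--Hoeffding inequality in the following form \cite{McD89}. Let $\Phi$ be a bounded measurable function of $F_1,\dots,F_n$. Suppose that $\bE[\Phi\mid F_1=f_1,\dots,F_k=f_k]$ changes by at most $\beta_k$ when only $f_k$ is changed. Then
\begin{equation}\label{eq:AH}
\bP\left(|\Phi-\bE\Phi|>t\right)\le2\exp\Big(-2t^2\Big/\sum_k\beta_k^2\Big).
\end{equation}

Theorem~\ref{thm:B} supplies the hypothesis of Salcedo's inequality \cite[Theorem~2]{Sal25} for the skew chain $Y_k^x=(F_{k+1},X_k^x)$. We include the short deduction.

\begin{corollary}\label{cor:conc}
Under the hypotheses of Theorem~\ref{thm:B}, there is $c>0$ with the following property. If $\varphi\colon(\cG\times M)^{n+1}\to\bR$ is $\gamma_k$-Lipschitz in its $k$-th variable for the metric $\varrho+d$, where $0\le k\le n$, then for all $x\in M$ and $t>0$,
\[
\bP\left(\left|\varphi(Y_0^x,\dots,Y_n^x)-\bE\,\varphi(Y_0^x,\dots,Y_n^x)\right|>t\right)\le2\exp\Big(-ct^2\Big/\sum_k\gamma_k^2\Big).
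\]
The same holds under the hypotheses of Corollary~\ref{cor:cantor}, with $d_*$ in place of $d$.
\end{corollary}

\begin{proof}
The sequence $u_j=\sup_{x,y}\bE[d(X_j^x,X_j^y)]$ is summable. In \eqref{eq:AH} we may take $\beta_{k+1}=\gamma_k|M|_d+\sum_{j\ge0}\gamma_{k+1+j}u_j$, where $\gamma_i=0$ for $i>n$. By Young's inequality, $\sum_k\beta_k^2\le(|M|_d+\sum_ju_j)^2\sum_k\gamma_k^2$.
\end{proof}

\subsection{Correlation sums}

The correlation dimension of the stationary measure $\eta$ describes the decay, as $\eps\to0$, of
\[
I(\eps)\coloneqq\int\eta(B(z,\eps))\,\dd\eta(z).
\]
This integral is estimated along an orbit by
\[
K_{n,\eps}^x\coloneqq\frac{2}{n^2}\sum_{0\le i<j<n}\one\left\{d(X_i^x,X_j^x)<\eps\right\}.
\]
In \cite{Sal25}, under \eqref{eq:WCA}, the indicator is replaced by a Lipschitz function, and the resulting exponent is of order $nt^2\eps^2$. Item (4) of Theorem~\ref{thm:B} removes both the smoothing and the dependence on $\eps$.

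\begin{theorem}\label{thm:corr}
Under the hypotheses of Theorem~\ref{thm:B}, there is $\Theta>0$ such that for all $x\in M$, $n\ge1$ and $\eps,t>0$,
\[
\bP\left(\left|K_{n,\eps}^x-I(\eps)\right|>t+\frac{4\Theta+1}{n}\right)\le2\exp\left(-\frac{nt^2}{32\,\Theta^2}\right).
\]
\end{theorem}

\begin{proof}
Put $\theta_m=4\e^{-cm}$ and $\Theta=\sum_{m\ge0}\theta_m$. By Theorem~\ref{thm:B}(4), a fixed open ball contains exactly one of $X_m^y$ and $X_m^{y'}$ with probability at most $\theta_m$, for all $y,y'$.

Fix $f_1,\dots,f_{k-1}$ and two values of $f_k$. Let $(X_i)$ and $(X_i')$ be the two resulting orbits of $x$, driven by the same random maps after time $k$. For $i<j$, put
\[
\Delta_{ij}=\left|\bP\left(d(X_i,X_j)<\eps\right)-\bP\left(d(X'_i,X'_j)<\eps\right)\right|.
\]
If $j<k$, then $\Delta_{ij}=0$. If $i<k\le j$, then $X_i=X_i'$ is not random, so $\Delta_{ij}\le\theta_{j-k}$. If $k\le i$, let $V=F_j\circ\cdots\circ F_{i+1}(x)$. Conditioning on the maps up to time $i$ shows that replacing $X_j$ or $X'_j$ by $V$ costs at most $\theta_{j-i}$. Since $V$ is independent of $(X_i,X'_i)$, we get $\Delta_{ij}\le2\theta_{j-i}+\theta_{i-k}$. Altogether $\sum_{i<j}\Delta_{ij}\le4n\Theta$, so \eqref{eq:AH} applies to $K_{n,\eps}^x$ with $\beta_k=8\Theta/n$.

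It remains to bound the bias. By stationarity, $|\bP(X_m^y\in B)-\eta(B)|\le\theta_m$ for every open ball $B$ and every $y$. Hence $\bP(d(X^x_i,X^x_j)<\eps)$ is within $\theta_{j-i}$ of
\[
\bE\left[\eta(B(X^x_i,\eps))\right]=\int\bP\left(X^x_i\in B(z,\eps)\right)\dd\eta(z),
\]
which is within $\theta_i$ of $I(\eps)$. Summing over the $n(n-1)/2$ pairs gives $|\bE K_{n,\eps}^x-I(\eps)|\le(4\Theta+1)/n$.
\end{proof}

\section{Examples}\label{sec:ex}

When the family $\cO$ can be written down, minimality can often be dropped. A proximal semigroup has a unique minimal closed invariant set $\Lambda$. It lies in every orbit closure, so every open set that meets $\Lambda$ is accessible.

\subsection{RDSs on regular curves}

A \emph{regular curve} is a compact connected metric space with a basis of open sets whose boundaries are finite. Such a space is locally connected. Examples are the circle and all dendrites. Every group of homeomorphisms of a regular curve is tame \cite[Theorem~1.2]{GM19}.

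\begin{proposition}\label{prop:curves}
Let $M$ be a regular curve, and let $\nu$ give full measure to the homeomorphisms of $M$. Assume that $\cT_\nu$ is proximal and has no common fixed point. Then for every $\eps>0$ there are $C,c>0$ such that
\[
\sup_{x,y\in M}\bP\left(d(X_n^x,X_n^y)\ge\eps\right)\le C\e^{-cn}\qquad\text{for all }n\ge0.
\]
If $M$ is a dendrite, then $c$ can be chosen independent of $\eps$, and each point almost surely has a neighborhood $W$ with $|G_n(W)|_d\to0$. If $M=\bS^1$ with its usual metric, then all the conclusions of Theorem~\ref{thm:B} hold.
\end{proposition}

\begin{proof}
The semigroup $\cT_\nu$ lies in the uniform closure of the homeomorphisms it contains. So it is tame, and strongly proximal by Lemma~\ref{lem:strong}. If $\Lambda$ were finite, every element of $\cT_\nu$ would permute it, and proximality would make it a common fixed point. Hence $\Lambda$ is infinite.

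Given $b$, choose a family $\cO$ of $b+1$ disjoint connected open sets that meet $\Lambda$. Let $U$ be an open set with at most $b$ boundary points, and put $R_U=U\times(M\setminus\overline U)$. A connected set cut by $R_U$ meets $\partial U$. The images of the sets $O_j$ under a homeomorphism are disjoint, so they cannot all be cut. Thus $\cO$ controls $R_U$.

Finitely many sets $R_U$ with $\partial U$ finite cover $\{d\ge\eps\}$. Taking $b$ large enough, we get the first statement from Theorem~\ref{thm:general}(i). In a dendrite, any two points are separated by a third. So $b=1$ works for every $\eps$, and Theorem~\ref{thm:general}(ii) applies. On the circle, the family for $b=2$ controls every $R_{z,t}$, and we conclude as in the proof of Theorem~\ref{thm:B}.
\end{proof}

Exponential synchronization on the circle is known \cite{Mal17,Cho25}. The proofs of Corollary~\ref{cor:conc} and Theorem~\ref{thm:corr} use only the conclusions of Theorem~\ref{thm:B}. Both results therefore hold for every proximal RDS of circle homeomorphisms without a common fixed point.

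\subsection{RDSs on the projective space}

Let $M=P^{m-1}$ be the projective space of $\bR^m$, $m\ge2$, with $d(x,y)=|\sin\measuredangle(x,y)|$. For the next class, exponential contraction without moments is due to P\'eneau \cite{Pen24}, who also obtains precise rates. We include it to show that it has the same cause as on the circle.

\begin{proposition}
Suppose that $\cG$ consists of projective maps of invertible matrices, that $\cT_\nu$ is proximal, and that it preserves no nonempty finite union of proper projective subspaces. Then items {\rm(1)--(3)} of Theorem~\ref{thm:B} hold.
\end{proposition}

\begin{proof}
Each set in $\cB_\nu$ has the form $\{Q<0\}$ for a quadratic form $Q$. These forms make up a finite-dimensional vector space, so $\cB_\nu$ has finite VC dimension. By Lemmas~\ref{lem:VC} and~\ref{lem:strong}, $\cT_\nu$ is strongly proximal.

The smallest finite union of subspaces containing $\Lambda$ is invariant, so it equals $M$. Hence $\Lambda$ contains $2m-1$ points in general position. Let $\cO$ consist of connected neighborhoods of these points, so small that no hyperplane meets $m$ of them. For unit linear forms $\ell,\ell'$, a connected set cut by $R=\{\ell\ell'>0\}\times\{\ell\ell'<0\}$ meets $\ker\ell$ or $\ker\ell'$. So $R$ cuts at most $2m-2$ of the sets $g(O_j)$, and $\cO$ controls $R$.

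Let $x,y$ be unit vectors with $d(x,y)\ge\eps$. The unit forms in the directions $x-y$ and $x+y$ satisfy $\ell\ell'(x)=-\ell\ell'(y)=d(x,y)/2$. Taking $\ell$ and $\ell'$ from an $\eps/8$-net of the unit sphere therefore gives $q_\cO(\eps)=O(\eps^{-2m})$. Now apply Proposition~\ref{prop:poly}.
\end{proof}

\subsection{Semialgebraic maps and cube complexes}

Let $M\subset\bR^m$ be any compact set, with the Euclidean metric. Suppose that all elements of $\cT_\nu$ are restrictions of maps from one semialgebraic family, or more generally from one family definable in an o-minimal structure on the real field. Then $\cB_\nu$ consists of traces on $M$ of sets from a definable family, and such families have finite VC dimension \cite[Chapter~5]{vdD98}. So Theorem~\ref{thm:B} applies whenever $\cT_\nu$ is minimal and proximal.

Finally, let $X$ be a countable CAT(0) cube complex of finite dimension. The indicators of its half-spaces are continuous functions that separate the points of the Roller compactification $\overline X$, and automorphisms permute them. Independent half-spaces are bounded by pairwise crossing hyperplanes, and there are at most $\dim X$ of these. By Rosenthal's theorem, the automorphism group acts tamely on $\overline X$. Hence Theorem~\ref{thm:A} and Corollaries~\ref{cor:cantor}--\ref{cor:conc} apply to every random walk by automorphisms, on any closed invariant subset of $\overline X$ where its semigroup is minimal and proximal.

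\end{document}
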